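# A Short Proof of the Markov Basis Theorem for a Partially Observed Queuing Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a population of fixed total size whose births and deaths are hidden and whose abundance is counted at finitely many times. Winner, Bernstein and Sheldon (2015) showed that pair moves connect all latent configurations consistent with noisy counts, and that cycle and shuffle moves connect all those consistent with exact counts. The contribution of this paper is a short, self-contained proof of that theorem. For exact counts, we prolong the life of one individual until the population is next observed to be empty or the survey ends, set that individual aside, and use induction. The proof needs no auxiliary lemmas, no distance between tables, and no uniqueness theorem for a normal form.

## 1. Introduction

We consider the problem of moving between the possible histories of a transient population without contradicting its observed counts. The setting is a fixed-size version of the $M_t/G/\infty$ queue (Eick et al., 1993), and it also describes surveys of insects (Zonneveld, 1991). Winner et al. (2015) introduced a Gibbs sampler for this setting that explores the hidden births and deaths through a few kinds of local moves. Their main result, Theorem 1, says that these moves form a *Markov basis*: they connect any two feasible configurations.

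The difficulty lies in the case of exact counts. There, every move must preserve all of the counts and the total number of individuals, and nobody may die before being born.

We prove the full theorem, with the same moves, from one observation. If an individual has just died and the next count is positive, then it can trade deaths with someone who is alive at that count. By repeating the trade, an individual seen at the first positive count can be made to survive the whole first run of positive counts. Its lifetime then depends only on the data. Any two feasible configurations can therefore be made to agree on one individual, and induction handles the others.

## 2. Related Work

We briefly describe the closest earlier arguments. Winner et al. (2015) treat exact counts in two stages. They first merge lifetimes and use three lemmas to reduce to tables with equal row and column sums. They then decrease the $\ell_1$ distance between the tables, adapting an argument for contingency tables (Diaconis & Sturmfels, 1998). Their treatment of noisy counts is already short, and we keep their idea of making everyone live through the whole survey.

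The combinatorics of exact counts also appears in older work in algebra. If the lifetime $(i,j)$ is sent to the vector $\mathbf e_i-\mathbf e_j$, the lifetimes become the positive roots of type $A$ together with the origin. Gelfand et al. (1997) triangulated the convex hull of these points, and their result yields a quadratic Gröbner basis for the associated toric ideal (see Ohsugi & Hibi, 2002; 2012, Proposition 1.4). Through the correspondence of Diaconis and Sturmfels, this implies the theorem for exact counts. The cycle move, in the direction we use it, is the operation of Zelevinsky (1980, Section 7.1) that replaces two linked segments by their union and intersection.

The shortest proof we know how to extract from this literature applies that operation until it can no longer be applied, and then shows that the result is unique. Our proof is a shortcut through this "uncrossing" argument, and Section 5 says which steps it removes. The device of deleting a shared element and using induction is standard for toric ideals; see, for example, Blasiak (2008, Section 2). None of these results is used in our proof.

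## 3. Generative Model

In this section we recall the model of Winner et al. (2015). Observation times $t_1<\dots<t_T$ cut the time axis into intervals $I_0,\dots,I_T$. An individual born in $I_i$ who dies in $I_j$ has **lifetime** $(i,j)$, where $0\le i\le j\le T$. It is alive at $t_k$ exactly when $i<k\le j$. In particular, it is never alive at an observation time exactly when $i=j$, and we call such a lifetime **diagonal**.

A **configuration** is a finite multiset of lifetimes. We identify it with its vector $\mathbf q$ of multiplicities $q(i,j)$. Its abundance at $t_k$ is

$$n_k=(A\mathbf q)_k=\sum_{i<k\le j}q(i,j).$$

Given a population size $N$, cell probabilities $\mathbf p$, and a detection probability $\alpha\in[0,1]$, the model is

$$\mathbf q\sim\text{Multinomial}(N,\mathbf p),\qquad y_k\mid\mathbf q\sim\text{Binomial}(n_k,\alpha),$$

where the counts $y_k$ are conditionally independent given $\mathbf q$.

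## 4. Inference

In this section we describe the sets that a sampler for $p(\mathbf q\mid\mathbf y)$ must explore, and then prove that the moves connect them.

### 4.1. Hard Constraints

For a vector $\mathbf y$ of non-negative integers, define two sets of configurations:

$$\begin{aligned}
\mathcal Q&=\{\mathbf q:\ \mathbf q\ge\mathbf 0,\ \mathbf 1^T\mathbf q=N,\ A\mathbf q\ge\mathbf y\},\\
\mathcal Q_{\mathbf y}&=\{\mathbf q:\ \mathbf q\ge\mathbf 0,\ \mathbf 1^T\mathbf q=N,\ A\mathbf q=\mathbf y\}.
\end{aligned}$$

Suppose, as is implicit in Winner et al. (2015), that $p(i,j)>0$ for all $i\le j$ and that $\mathbf y$ has positive probability. Then every configuration of $N$ individuals has positive prior probability. When $\alpha<1$, its likelihood is positive exactly when $A\mathbf q\ge\mathbf y$; this includes $\alpha=0$, which forces $\mathbf y=\mathbf 0$. When $\alpha=1$, its likelihood is positive exactly when $A\mathbf q=\mathbf y$.

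The support of $p(\mathbf q\mid\mathbf y)$ is therefore $\mathcal Q$ for $\alpha<1$ and $\mathcal Q_{\mathbf y}$ for $\alpha=1$. The positivity assumptions serve only to identify these supports and play no part in connectivity.

### 4.2. Markov Basis

We write each move of Winner et al. (2015) as a replacement of lifetimes.

A **pair move** replaces one lifetime by any other.

A **shuffle move** replaces one diagonal lifetime by another.

A **cycle move** exchanges the deaths of two individuals:

$$(i,j),\,(i',j')\ \longleftrightarrow\ (i,j'),\,(i',j),\qquad i\le i'\le j\le j'.$$

The case $i'=j$, called a merge/split move, is included.

A move is applied only to individuals that are present, so $\mathbf q\ge\mathbf 0$ always holds. A replacement that leaves $\mathbf q$ unchanged is simply omitted from a sequence of moves. Every move is reversible and preserves $N$.

Shuffle moves preserve $A\mathbf q$ because diagonal lifetimes contribute nothing to it. Cycle moves preserve $A\mathbf q$ because $n_k$ is the number of births before $t_k$ minus the number of deaths before $t_k$. Hence cycle and shuffle moves never leave $\mathcal Q_{\mathbf y}$.

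A set of moves is a **Markov basis** with respect to a set of configurations if any two of those configurations are joined by a sequence of the moves that stays in the set.

**Theorem 1** (Winner et al., 2015). *Let $T\ge1$, $N\ge0$ and $\mathbf y\in\mathbb Z_{\ge0}^T$. The pair moves form a Markov basis with respect to $\mathcal Q$, and the cycle and shuffle moves form a Markov basis with respect to $\mathcal Q_{\mathbf y}$. Under the positivity assumptions of Section 4.1, these sets are the supports of $p(\mathbf q\mid\mathbf y)$ for $\alpha<1$ and $\alpha=1$, respectively.*

*Proof.* The supports were identified in Section 4.1.

In $\mathcal Q$, changing a lifetime to $(0,T)$ is a pair move that lowers no abundance. So every configuration is joined, within $\mathcal Q$, to the one consisting of $N$ copies of $(0,T)$.

For $\mathcal Q_{\mathbf y}$ we use induction on $N$, for all $\mathbf y$ at once. Let $\mathbf q,\mathbf q'\in\mathcal Q_{\mathbf y}$. If $\mathbf y=\mathbf 0$, as must be the case when $N=0$, then all lifetimes are diagonal and shuffle moves turn $\mathbf q$ into $\mathbf q'$. Otherwise, let $y_{a+1},\dots,y_b$ be the first maximal run of positive counts. All earlier counts are zero, so anyone alive at an observation time is born in $I_a$ or later.

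Choose an individual of $\mathbf q$ that is alive at $t_{a+1}$. Its lifetime is $(a,j)$ for some $j>a$. If $j<b$, then $y_{j+1}>0$, so another individual $(i',j')$ is alive at $t_{j+1}$. Thus $a\le i'\le j<j'$, and the cycle move

$$(a,j),\,(i',j')\ \longrightarrow\ (a,j'),\,(i',j) \tag{1}$$

prolongs the chosen individual's lifetime to $(a,j')$. Repeat until its death index is at least $b$. That index then equals $b$, because either $b=T$ or $y_{b+1}=0$.

Do the same in $\mathbf q'$. Both configurations now contain the lifetime $(a,b)$, so set one copy aside from each. The remaining configurations have $N-1$ individuals and equal abundances, and by induction they are joined by cycle and shuffle moves. The same moves apply with the copy of $(a,b)$ put back. Since moves are reversible, $\mathbf q$ is joined to $\mathbf q'$. □

## 5. Case Study and Comparison

We now run the proof on a small instance and compare it with the two arguments described in Section 2. Nothing in this section is needed for Theorem 1.

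**A small instance.** Take $N=3$ and $\mathbf y=(1,2,1,2,1)$, so that $(a,b)=(0,5)$. Two applications of (1) give

$$\mathbf r=\{(0,2),(1,4),(3,5)\}\ \to\ \{(0,4),(1,2),(3,5)\}\ \to\ \{(0,5),(1,2),(3,4)\}=\mathbf r'.$$

Setting $(0,5)$ aside leaves the counts $(0,1,0,1,0)$. The next two rounds set aside $(1,2)$ and $(3,4)$.

**Comparison with distance reduction.** Our proof uses none of the three lemmas of Winner et al. (2015), because it never needs to equalize row and column sums first. It also avoids a delicate point in their second stage. That stage starts at a negative entry of $\mathbf r'-\mathbf r$, passes to a positive entry in the same column and then to a negative entry in the same row, and completes the rectangle.

In the instance above, starting at $(3,5)$ leads to $(0,5)$ and then $(0,2)$. The fourth corner is $(3,2)$, which is not a lifetime. The starting entry must therefore be chosen with care, for example in the leftmost non-zero column. In (1), the required inequality $i'\le j$ just says that the partner was born before $t_{j+1}$.

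**Comparison with uncrossing.** Apart from shuffling the diagonal, the uncrossing proof has three steps:

1. Show that left-to-right cycle moves with $i<i'\le j<j'$ cannot continue forever, for example because each one increases $\sum q(i,j)(j-i)^2$ by $2(i'-i)(j'-j)$.
2. Observe that when none is available, any two non-diagonal lifetimes, viewed as closed intervals, are nested or disjoint.
3. Show that a family with this property is determined by $\mathbf y$, for example by proving that it contains $(a,b)$, deleting that lifetime, and using induction.

Our proof keeps only the induction in the third step. That step shows that $(a,b)$ is present by arguing that move (1) would otherwise be available. We make the move instead, which works in an arbitrary configuration, so the first two steps are unnecessary. The extra work in uncrossing shows that every order of the moves ends at the same non-diagonal lifetimes. This matters for a Gröbner basis, but it is not part of Theorem 1.

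## 6. Conclusion

This paper gives a short proof of the Markov basis theorem of Winner et al. (2015), for every fixed population size and for both noisy and exact counts. The case of exact counts rests on one repeated move, which gives a single individual a lifetime determined by the data, and on induction over the number of individuals.

## References

Blasiak, Jonah. The toric ideal of a graphic matroid is generated by quadrics. *Combinatorica*, 28(3):283–297, 2008.

Diaconis, Persi and Sturmfels, Bernd. Algebraic algorithms for sampling from conditional distributions. *The Annals of Statistics*, 26(1):363–397, 1998.

Eick, Stephen G., Massey, William A., and Whitt, Ward. The physics of the $M_t/G/\infty$ queue. *Operations Research*, 41(4):731–742, 1993.

Gelfand, Israel M., Graev, Mark I., and Postnikov, Alexander. Combinatorics of hypergeometric functions associated with positive roots. In *The Arnold–Gelfand Mathematical Seminars*, pp. 205–221. Birkhäuser, Boston, 1997.

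Ohsugi, Hidefumi and Hibi, Takayuki. Quadratic initial ideals of root systems. *Proceedings of the American Mathematical Society*, 130(7):1913–1922, 2002.

Ohsugi, Hidefumi and Hibi, Takayuki. Toric ideals and their circuits. arXiv:1210.3204, 2012.

Winner, Kevin, Bernstein, Garrett, and Sheldon, Daniel. Inference in a partially observed queuing model with applications in ecology. In *Proceedings of the 32nd International Conference on Machine Learning*, PMLR 37, pp. 2512–2520, 2015.

Zelevinsky, Andrei V. Induced representations of reductive $p$-adic groups II. On irreducible representations of $GL(n)$. *Annales Scientifiques de l'École Normale Supérieure*, 13(2):165–210, 1980.

Zonneveld, Cor. Estimating death rates from transect counts. *Ecological Entomology*, 16(1):115–121, 1991.
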